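# The Resolution Spectrum of a Watermark: Exact Limits of Localization in Mixed-Source Large Language Model Texts

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider must choose its watermark before knowing whether a text will survive editing as isolated tokens, as passages, or intact. Existing phase transitions for localization concern the Gumbel-max watermark and coordinatewise rules. We determine what all unbiased watermarks and all model-agnostic verifiers can achieve in these situations simultaneously. For low-entropy text, the performance of every watermark is bounded by a single probability measure, its resolution spectrum. Localization power at a given sparsity and passage length is at most the mass of an explicit set, and the detection exponent is at most a first moment. Conversely, a new polynomial-time watermark attains every spectrum. It follows that Gumbel-max is optimal among token-by-token schemes, that lookahead tolerates polynomially sparser survival, and that no watermark is optimal for both short and long passages. For text of constant entropy, we obtain an exact formula for the detection rate that must be given up to localize single tokens.

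## 1 Introduction

Text produced by large language models (LLMs) is often combined with human writing before anyone examines it. Watermarks [1, 10] let a verifier who holds a secret key test for the model's contribution. For a mixed document, the verifier also wants to know where that contribution lies.

Blanchet, Cai, Li, Liu, Long and Su [4] developed a statistical theory of this problem. In their regime, a fraction $n^{-p}$ of the $n$ tokens keeps the watermark. Each next-token prediction (NTP) distribution leaves mass $\Delta\asymp n^{-q}$ outside its dominant token, spread over about $n^\alpha$ alternatives. For the Gumbel-max watermark, they show that coordinatewise rules can make reliable discoveries exactly when $p<\alpha$ and $p+q<1$, up to boundary cases. They close by asking whether one method can be optimal for both fragmented and contiguous survival.

That theory takes the watermark as given. But the watermark is the part of the method that must be fixed before any editing occurs. We therefore ask: *what localization performance is possible over all watermarks and all verifiers, and can one watermark be optimal for tokens, passages and whole documents at once?*

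### 1.1 Our Contributions

**A characterization of all watermarks.** Let text survive in passages of length $n^\beta$, where $0\le\beta<q$. Let $\mathrm{Pow}(p,\beta)$ be the expected number of true discoveries under false discovery control, normalized by the number of tokens in surviving passages that contain a non-dominant token. Let $\mathrm{Det}$ be the Type I error exponent on unedited text, in units of $n\Delta\log n$. For every unbiased watermark, we prove that there is one probability measure $\nu$ on $[0,q]$ such that

$$\mathrm{Pow}(p,\beta)\le\nu\big([p-\alpha,\beta]\big)\quad\text{for all }(p,\beta),\qquad \mathrm{Det}\le\alpha+\int b\,d\nu(b).$$

The sampler may code across the whole document, and the verifier may use the whole text and key. The general theorem also covers other NTP tails, including Zipf tails.

**An optimal family of watermarks.** Our watermark LENS attains these bounds for every $\nu$, up to boundary cases. This has three consequences.

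- **A new phase transition.** The boundary for positive power is $p=\alpha+\beta$. With lookahead $n^\gamma$ it is $p=\alpha+\min\{\beta,\gamma\}$. In particular, every token-by-token watermark stops at $p=\alpha$.
- **Impossible adaptation.** If $p_2>\alpha+\beta_1$, then $\mathrm{Pow}(p_1,\beta_1)+\mathrm{Pow}(p_2,\beta_2)\le1$, even when each term alone can equal one. Once the watermark counts as part of the method, the question of [4] has a negative answer.
- **The cost of localization.** Full token-level power lowers the best detection exponent from $\alpha+q$ to $\alpha$.

The reason is that a non-dominant token carries $\alpha\log n$ nats in its identity and $q\log n$ nats in its position. A sampler can turn the position into evidence by choosing among many places for the token, but only to the extent that the place stays hidden from the verifier. A short passage that can be recognized gives the place away.

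**An exact formula at constant entropy.** The conflict persists for a fixed NTP shape. We find the largest detection rate compatible with prescribed token-level true and false positive rates. For every non-uniform shape, any localization better than guessing has a strictly positive cost.

### 1.2 Related Work

**Watermark localization and design.** The closest work is [4], from which we take the regime and the discovery counts. Localization procedures are developed in [12, 15, 19, 20]. For global detection, Huang et al. [9] and He et al. [8] find optimal sequence-level watermarks, and Lattimore [11] shows that Gumbel-max is nearly optimal among sequential schemes with model-agnostic detectors. These optimality results concern one test on one text. Li et al. [13] prove that a mark surviving every crop of length $w$ must touch $\Omega(n/w)$ positions. That bound places no restriction on watermarks that touch every position. Scoring several tokens jointly is an existing idea [2, 5, 7]. LENS differs in letting each candidate continuation be scored on its own window.

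**Coding with side information.** A sampler that knows the model resembles an encoder that knows a channel state, either causally [16] or in advance [6]. The balance between transmitted information and leaked state is studied by Merhav and Shamai [14]. Our constant-entropy construction uses superposition, as in [17]. The main new step is Lemma A.4, which shows that the same token cannot support discovery at two incompatible scales.

### 1.3 Organization of the Paper

Section 2 defines watermarks, and Section 3 presents the editing model and LENS. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Supplementary Material.

## 2 Preliminaries

**Watermarking protocol.** The vocabulary $\mathcal W$ has finite size $V$, and $n$ runs through powers of two. A *model* $P$, which includes the prompt, assigns an NTP distribution to every prefix. A *watermark* consists of a random key $\zeta$ and a sampler $X=\mathcal S(P,\zeta,\omega)\in\mathcal W^n$, where $\omega$ is private randomness. The law of $(\zeta,\omega)$ does not depend on $P$. All watermarks here are *unbiased*, meaning that $X\sim P$ for every model considered. The verifier knows $\zeta$ but not $P$.

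**Lookahead.** A watermark has *lookahead at most $m$* if $X_t$ is determined by $(\zeta,\omega)$ and the model's NTP distributions at positions up to $t+m-1$. Token-by-token schemes have lookahead one.

**The Gumbel-max trick.** We use it in the form of a race. Let $(\pi_i)$ be a probability vector, let the clocks $\xi_i$ be independent $\mathrm{Exp}(1)$ variables, and let $i^*=\arg\min_i\xi_i/\pi_i$. Then

$$i^*\sim\pi,\qquad \xi_{i^*}=\pi_{i^*}G,\qquad G\sim\mathrm{Exp}(1)\text{ is independent of }i^*.\tag{1}$$

The Gumbel-max watermark [1] runs one race per token, with clocks taken from the key.

## 3 Method

### 3.1 Problem Formulation

Partition the positions into consecutive *units* of length $\ell$, a power of two. Each unit $B$ survives with probability $\varepsilon$, independently of the other units and of the generation process. The verifier sees $w_B=X_B$ if $B$ survives, and $w_B=h_B$ otherwise. Here $h\in\mathcal W^n$ is an arbitrary fixed human text. A *localization rule* is any collection of decisions $\delta_t(w,\zeta)\in\{0,1\}$. It may depend on $\varepsilon$ and $\ell$, whereas the watermark may not.

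The case $\ell=1$ is token-level localization. In [4], erased tokens are redrawn from the model during generation. We edit after generation, so that lookahead is meaningful, and we require guarantees for every $h$.

### 3.2 Our Method: LENS

Call the most likely token of an NTP distribution *dominant*, and all other tokens *rare*.

**Algorithm 1 (LENS: Lookahead Exponential race over Nested Scales).**

*Input.* A zone length $L$, which is a power of two, and a *window rule*. The rule assigns a random power of two $m\le L$ to each NTP distribution and rare token.

*Key.* Independent $\mathrm{Exp}(1)$ variables $\xi_{I,y}$, one for each dyadic interval $I$ and string $y\in\mathcal W^I$.

*Embedding.* Process consecutive zones of length $L$ from left to right.

1. **Define labels.** Consider a continuation $x$ of the current text over the zone, drawn from the model. If $x$ has exactly one rare token, draw $m$ for it and let $I$ be the dyadic interval of length $m$ that contains it. The label is then $(I,x_I)$. Otherwise the label is $\varnothing$.
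2. **Run the race.** Apply (1) to the law of the label. Label $(I,y)$ uses the clock $\xi_{I,y}$, and $\varnothing$ uses a fresh private clock.
3. **Emit.** Output a continuation drawn from the conditional law of $x$ given the winning label.

*Verification.*

4. **Compute p-values.** For a dyadic interval $B$, put
$$\mathsf p_B(w)=\min\Big\{1,\ (1+\log_2n)\min_{\text{dyadic }I\subseteq B}\frac{|B|}{|I|}\,\xi_{I,w_I}\Big\}.$$
5. **Select.** Apply the Benjamini–Hochberg procedure [3] at level $1/\log n$ to the units. Select every token in a rejected unit.

Different zones use disjoint clocks, so (1) shows that LENS is unbiased for every model. A zone has at most $LV$ continuations with one rare token, so the expected running time is polynomial in $n$ and $V$. When $L=1$, the label $\varnothing$ may instead use the dominant token's key entry. This gives the Gumbel-max watermark and changes none of the proofs.

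## 4 Theoretical Guarantees

### 4.1 General Assumptions

Let $\Pi_n$ be a nonempty set of NTP distributions that is closed under permutations of the vocabulary. We consider all models whose NTP distributions lie in $\Pi_n$. Their dependence on the prefix is arbitrary.

**Assumption 4.1 (Asymptotic regime).** Every $\mathbf P\in\Pi_n$ has dominant probability $1-\Delta$, where $\Delta\asymp n^{-q}$ and $0<q<1$. Define the *rarity* of a rare token $v$ by $a_{\mathbf P}(v)=\log_n(\Delta/P_v)$. When $v\sim\mathbf P$ is conditioned to be rare, the law of $a_{\mathbf P}(v)$ converges in Wasserstein-1 distance, uniformly over $\Pi_n$, to a law $\mu$ with finite mean $\bar a$.

The dominant–core–light model of [4], with core mass $o(\Delta)$, has $\mu=\delta_\alpha$. A Zipf tail on $n^\alpha$ tokens has $\mu=\mathrm{Unif}[0,\alpha]$.

A *scenario* is a pair $(p,\beta)\in(0,1-q)\times[0,q)$. It specifies $\varepsilon=n^{-p}$ and $\ell=2^{\lfloor\beta\log_2n\rfloor}$.

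### 4.2 Performance Measures

Fix a watermark for each $n$. As in [4], ETP and EFP denote the expected numbers of selected surviving and non-surviving tokens, and $\mathrm{mFDR}=\mathrm{EFP}/(\mathrm{EFP}+\mathrm{ETP})$, with $0/0=0$.

**Definition 4.1 (Localization power).** A sequence of rules is *valid* if $\sup_{P,h}\mathrm{mFDR}\to0$. Put

$$\mathrm{Pow}(p,\beta)=\sup_{\text{valid rules}}\ \liminf_n\ \inf_{P,h}\frac{\mathrm{ETP}}{n\varepsilon\ell\Delta}.$$

The denominator is asymptotic to the expected number of tokens in surviving units that contain a rare token. For $\beta=0$ it has order $n^{1-p-q}$, the discovery count in [4].

**Definition 4.2 (Detection exponent).** Over tests with $\inf_P\mathbb P(\psi(X,\zeta)=1)\to1$, put

$$\mathrm{Det}=\sup_\psi\ \liminf_n\frac{-\log\sup_h\mathbb P(\psi(h,\zeta)=1)}{n\Delta\log n}.$$

**Definition 4.3 (Resolution spectrum).** For $0\le\gamma\le q$, let $\mathcal M_\gamma$ be the set of laws of pairs $(a,b)\in[0,\infty)\times[0,\gamma]$ with $a\sim\mu$. Its elements are called *resolution spectra*.

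### 4.3 Statistical Limits and Phase Transitions

**Theorem 4.1 (Every watermark has a spectrum).** *Under Assumption 4.1, for every sequence of unbiased watermarks there is $\nu\in\mathcal M_q$ such that*

$$\mathrm{Pow}(p,\beta)\le\nu\{b\le\beta,\ a+b\ge p\}\quad\text{for all scenarios},\qquad\mathrm{Det}\le\int(a+b)\,d\nu.\tag{2}$$

*If the lookahead is at most $n^\gamma$ for some $0\le\gamma<q$, then $\nu$ can be taken in $\mathcal M_\gamma$.*

Thus every watermark behaves, at best, as if it gave each rare token one resolution $b$. The token supplies $(a+b)\log n$ nats of evidence, which can be read only from passages of length at least $n^b$. The proof also applies when the mFDR is merely bounded by a constant below one.

### 4.4 Optimality and the Limits of Adaptation

Fix $\nu\in\mathcal M_\gamma$. Let $L$ be the largest power of two not exceeding $\min\{n^\gamma,1/(\Delta\log n)\}$. For each $\mathbf P\in\Pi_n$, couple its conditioned rare token $v$ with $(a,b)\sim\nu$ so that

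$$\mathbb E|a_{\mathbf P}(v)-a|\le\eta_n,\qquad\eta_n\to0.\tag{3}$$

Assumption 4.1 makes this possible. The window rule draws $(a,b)$ given $v$ and returns $m(b)=\min\{L,2^{\lfloor b\log_2n\rfloor}\}$.

**Theorem 4.2 (Every spectrum is attained).** *Under Assumption 4.1, this version of LENS has lookahead at most $n^\gamma$ and satisfies*

$$\mathrm{Pow}(p,\beta)\ge\nu\{b\le\beta,\ a+b>p\}\quad\text{for all scenarios},\qquad\mathrm{Det}\ge\int(a+b)\,d\nu.$$

*Whenever the power bound is positive, Steps 4–5 attain it without knowledge of $p$, $q$ or $\nu$.*

The two theorems match except at the countably many $p$ that are atoms of $a+b$.

**Corollary 4.1 (Optimal trade-offs).** *Let $\mu=\delta_\alpha$.*

*(a) The best power with lookahead at most $n^\gamma$ is one if $p<\alpha+\min\{\beta,\gamma\}$, and zero if $p>\alpha+\min\{\beta,\gamma\}$. With unrestricted lookahead, the boundary is $p=\alpha+\beta$.*

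*(b) Take finitely many scenarios with $p_i<\alpha+\beta_i$ and $p_i\ne\alpha+\beta_j$ for all $i,j$. Let $k$ be the largest number of pairwise disjoint intervals among $[p_i-\alpha,\beta_i]$. Then*

$$\max_{\text{watermarks}}\ \min_i\mathrm{Pow}(p_i,\beta_i)=1/k.$$

*(c) Every watermark satisfies $\mathrm{Det}\le\alpha+q-(q-\beta)\mathrm{Pow}(p,\beta)$. If $p<\alpha+\beta$, equality is attainable at every power in $[0,1]$.*

For example, let $\alpha=0.2$ and $q=0.5$. Each of the scenarios $(0.1,0)$ and $(0.4,0.3)$ admits power one. Gumbel-max has powers one and zero in them, and no watermark exceeds $1/2$ in both.

*Remark 4.1 (Knowing one parameter suffices).* For general $\mu$, Theorem 4.1 gives $\mathrm{Pow}(p,\beta)\le\mu\{a\ge p-\beta\}$. A provider who knows $\beta$ can take $b=\beta$ and obtain $\mu\{a>p-\beta\}$ for every $p$. A provider who knows $p$ can fix any $\eta>0$, take $b=\min\{q,(p-a+\eta)_+\}$, and obtain $\mu\{a\ge p-\beta+\eta\}$ for every $\beta$. Adaptation fails only when both parameters are unknown.

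*Remark 4.2 (The discovery criterion).* The criterion of [4] asks only for a nonempty discovery set, so it does not register these losses of power. For $\mu=\delta_\alpha$, the single choice $b\sim\frac12\delta_0+\frac12\mathrm{Unif}[0,q]$ meets it in every scenario with $p<\alpha+\beta$. Conversely, zero power does not exclude a vanishing fraction of discoveries.

### 4.5 Constant Entropy

We now replace Assumption 4.1 by a fixed shape. Let $\Pi_n=\Pi$ consist of all rearrangements of one distribution $\mathbf P^0$ on a fixed vocabulary. Let $\ell=1$ and $0<\varepsilon\to0$. A watermark *attains* $(f,g)$ if some rule satisfies

$$\limsup_n\sup_{P,h}\frac{\mathrm{EFP}}{n(1-\varepsilon)}\le f,\qquad\liminf_n\inf_{P,h}\frac{\mathrm{ETP}}{n\varepsilon}\ge g.$$

Its *detection rate* is given by Definition 4.2 with denominator $n$.

Let $\mathcal C(f,g)$ be the set of laws of triples $(M,Y,\Gamma)$ with the following properties:

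- $M$ is uniform on $\Pi$, and the token $Y$ has conditional law $M$ given $M$;
- $\Gamma\subseteq\mathcal W$ is a random set independent of $M$;
- $\mathbb E|\Gamma|\le fV$ and $\mathbb P(Y\in\Gamma)\ge g$.

**Theorem 4.3 (Exact cost of token-level localization).** *Some unbiased watermark attains $(f,g)$ if and only if $\mathcal C(f,g)\neq\emptyset$. The largest detection rate among such watermarks is*

$$H(\mathbf P^0)-\min_{\mathcal C(f,g)}I(M;\Gamma\mid Y).$$

*The minimum is positive whenever $g>f$ and $\mathbf P^0$ is not uniform.*

For example, take $\mathbf P^0=(0.95,0.05)$ and $(f,g)=(0.05,0.10)$. The constraints force $\Gamma$ to equal each singleton with probability $0.05$ and to be empty otherwise. The token $Y$ follows $\Gamma$ when it is nonempty, and is dominant otherwise. The best detection rate falls from $0.199$ nats per token to $0.1\log2\approx0.069$.

## 5 Discussion

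In the low-entropy regime, choosing a watermark for localization amounts to choosing a resolution spectrum. Gumbel-max is the choice $b=0$, and the best watermark for detection is the choice $b=q$. Intermediate spectra serve passage-level attribution. The converse shows that more elaborate coding cannot avoid the choice.

Our results are asymptotic, and we report no experiments. As in [4], the verifier can recover the key entries belonging to each position. We also assume that the unit boundaries are known. Both assumptions only strengthen the converses, but LENS would need a synchronization mechanism to tolerate insertions and deletions. Two regimes remain open: the critical length $\ell\asymp1/\Delta$, and dense survival, where Lemma A.1 no longer prevents one passage from certifying another.

# Supplementary Material

## A Proofs of the Theoretical Guarantees

We prove the results in the order stated. Auxiliary lemmas are proved after the theorem that first uses them.

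### A.1 Proof of Theorem 4.1: Every watermark has a spectrum

Put $\gamma=q$ if the lookahead is unrestricted.

**A random model.** Identify $\mathcal W$ with $\mathbb Z_V$, and fix $\mathbf P^0\in\Pi_n$ with dominant token $0$. Let $D$ and $h$ be independent and uniform on $\mathcal W^n$. At position $t$, the model uses $\mathbf P^0$ shifted by $D_t$, whatever the prefix.

Give $\omega$ to the verifier by absorbing it into $\zeta$. Then $X$ is a function of the independent pair $(D,\zeta)$. By unbiasedness, the coordinates of $N=X-D$ are i.i.d. with law $\mathbf P^0$ and independent of $D$. Hence $X$ is uniform, and

$$H(N_1\mid N_1\ne0)=(\bar a+o(1))\log n,\qquad H(N_1)=O(\Delta\log n).\tag{4}$$

Let $\tau$ be an independent uniform position. Write $\mathbb P^*=\mathbb P(\cdot\mid N_\tau\ne0)$, and write $a_t=a_{\mathbf P^0}(N_t)$ when $N_t\neq0$.

**Flags.** Fix a finite set $\mathcal R$ of scenarios. For each $r=(p,\beta)\in\mathcal R$, independently draw its set $S^r$ of surviving positions. For a unit $B$ of that scenario, define

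$$O_B=(\zeta,\ S^r\setminus B,\ X_{S^r\setminus B}),\qquad\mathcal L_B=\Big\{x\in\mathcal W^B:\ \mathbb P(X_B=x\mid O_B)\ge\frac{V^{-\ell}}{\varepsilon\log n}\Big\}.$$

Call $B$ *bright* if $X_B\in\mathcal L_B$, whether or not it survives. The flag $F^r_t$ indicates that $t$ lies in a bright unit. We say that this flag has *scale* $\beta$.

If $\gamma<q$, let $m=\lfloor n^\gamma\rfloor$ and write $X_t=\sigma_t(\zeta,D_{<t},D_t,\dots,D_{t+m-1})$, omitting indices above $n$. Define one more flag, of scale $\gamma$, by

$$F^0_t=\mathbf 1\{\text{some }d\ne X_t\text{ satisfies }\sigma_t(\zeta,D_{<t},d,X_{t+1},\dots,X_{t+m-1})=X_t\}.$$

**Lemma A.1 (Sparse survivors reveal little).** *Let $(M_t,X_t)_{t\le n}$ be i.i.d. pairs with finite range, and let $\zeta$ be independent of $M$. Partition the positions into intervals $B$. Let $T$ be a random set independent of $(M,X,\zeta)$, such that the sets $T\cap B$ are independent and $\mathbb P(t\in T)\le\bar\varepsilon<1$ for all $t$. Then*

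$$\sum_BI(M_B;\zeta,M_{<B},X_{T\setminus B}\mid T)\le\frac{\bar\varepsilon}{1-\bar\varepsilon}\,nH(X_1\mid M_1).$$

**Lemma A.2 (Discoveries come from bright units).** *For $r=(p,\beta)\in\mathcal R$, we have $\mathbb P(F^r_\tau=1)=O(n^\beta\Delta)$. Every valid rule satisfies*

$$\inf_{P,h}\frac{\mathrm{ETP}}{n\varepsilon\ell\Delta}\le\mathbb P^*(F_\tau^r=1)+o(1).$$

**Lemma A.3 (Short lookahead exposes rare tokens).** *If $\gamma<q$, then $\mathbb P(F^0_\tau=1)=O(n^\gamma\Delta)$ and $\mathbb P^*(F^0_\tau=1)\to1$.*

**Lemma A.4 (Exclusion between scales).** *Let $r=(p,\beta)\in\mathcal R$, and let $F$ be any of the flags above, with scale $b\le\beta$. If $a_0+b<p$, then*

$$\mathbb P^*(F_\tau^r=F_\tau=1,\ a_\tau\le a_0)\to0.$$

**Proof of Theorem 4.1.** Let $b_t$ be the smallest scale of a flag raised at $t$, with $b_t=q$ if there is none. It takes values in a fixed finite set. Under $\mathbb P^*$, the law of $a_\tau$ tends to $\mu$. We may therefore pass to a subsequence along which $(a_\tau,b_\tau,(F^r_\tau)_{r\in\mathcal R})$ converges in law under $\mathbb P^*$, say to $(a,b,(F^r)_r)$. Let $\nu_{\mathcal R}$ be the law of $(a,b)$. It lies in $\mathcal M_\gamma$, by Lemma A.3 when $\gamma<q$.

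*Localization.* Fix $r=(p,\beta)\in\mathcal R$. By construction, $F^r=1$ implies $b\le\beta$. For each possible value $b_0\le\beta$ and each $a_0<p-b_0$, Lemma A.4 and the portmanteau theorem show that the open event $\{F^r=1,\ b=b_0,\ a<a_0\}$ has probability zero. So $F^r=1$ also implies $a+b\ge p$ almost surely. Lemma A.2 now gives

$$\mathrm{Pow}(p,\beta)\le\nu_{\mathcal R}\{b\le\beta,\ a+b\ge p\}.$$

*Detection.* Both $X$ and $D$ are uniform, $D$ is independent of $\zeta$, and $X$ is a function of $(D,\zeta)$. Hence

$$I(X;\zeta)=H(D\mid\zeta)-H(X\mid\zeta)=H(D\mid X,\zeta)=H(N\mid X,\zeta).$$

The variable $b_t$ is determined by $X$, $\zeta$, $N_{<t}$ and the independent sets $S^r$. The chain rule therefore gives

$$I(X;\zeta)\le\sum_tH(N_t\mid b_t)\le nH(N_\tau\mid b_\tau).$$

Put $u_b=\mathbb P(b_\tau=b)$ and $v_b=\mathbb P^*(b_\tau=b)$. Lemmas A.2 and A.3 give $u_b=O(n^b\Delta)$ for $b<q$, and the same bound is trivial for $b=q$. Binary entropy at $x$ is at most $x\log(e/x)$, so

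$$H(\mathbf 1\{N_\tau\ne0\}\mid b_\tau)\le\sum_b\Delta v_b\log\frac{e\,u_b}{\Delta v_b}\le\Delta\log n\sum_bb\,v_b+O(\Delta).$$

By (4), the value of a nonzero $N_\tau$ adds at most $\Delta(\bar a+o(1))\log n$. Along the subsequence, it follows that

$$I(X;\zeta)\le\Big(\int(a+b)\,d\nu_{\mathcal R}+o(1)\Big)n\Delta\log n.$$

The law of $(h,\zeta)$ is the product of the marginals of $(X,\zeta)$. By data processing, a test with power $1-o(1)$ and Type I error at most $s$ satisfies

$$(1-o(1))\log(1/s)\le I(X;\zeta)+\log2.\tag{5}$$

Thus $\mathrm{Det}\le\int(a+b)\,d\nu_{\mathcal R}$.

*All scenarios at once.* The set $\mathcal M_\gamma$ is weakly compact. Each inequality in (2) defines a closed subset of it, because $\{b\le\beta,\ a+b\ge p\}$ is closed and $\int(a+b)\,d\nu=\bar a+\int b\,d\nu$ is continuous. We have shown that any finitely many of these subsets intersect. Hence they all intersect. ∎

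#### Auxiliary proofs for Theorem 4.1

**Proof of Lemma A.1.** For a fixed set $T$ and $t\in B$, put $c_t(T)=I(M_t;\zeta,M_{<t},X_{T\setminus B})$. By the chain rule and the independence of the $M_t$, the sum in the lemma equals $\sum_t\mathbb Ec_t(T)$.

If $t\notin T$, then $M_t$ is independent of $(\zeta,M_{<t},M_T)$, so $c_t(T)\le I(M_t;X_T\mid\zeta,M_{<t},M_T)$. Summing gives

$$\sum_{t\notin T}c_t(T)\le I(M_{T^c};X_T\mid\zeta,M_T)\le|T|\,H(X_1\mid M_1).$$

Now average over $T$. The number $c_t(T)$ depends only on $T\setminus B$, which is independent of $\{t\notin T\}$. The left side thus has mean at least $(1-\bar\varepsilon)\sum_t\mathbb Ec_t(T)$, while $\mathbb E|T|\le\bar\varepsilon n$. ∎

**A counting inequality.** Fix $r=(p,\beta)\in\mathcal R$. Let $T$ be the union of the sets $S^{r'}$ over $r'=(p',\beta')\in\mathcal R$ with $\beta'\le\beta$. For a unit $B$ of $r$, put

$$O_B^+=\big(\zeta,\ (S^{r'})_{r'\in\mathcal R},\ D_{<B},\ X_{T\setminus B}\big),\qquad\iota_B=I(D_B;O_B^+).$$

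Note that $O_B^+$ determines $\mathcal L_B$. The partitions are nested, so Lemma A.1 applies with $M=D$ and $\bar\varepsilon=O(n^{-c})$ for some $c>0$. With (4), it gives $\sum_B\iota_B=o(n\Delta)$.

For an event $A$, the Donsker–Varadhan inequality yields

$$Q_1(A)\le\mathrm{KL}(Q_1\|Q_0)+\log\mathbb E_{Q_0}e^{\mathbf 1_A}\le\mathrm{KL}(Q_1\|Q_0)+2Q_0(A).$$

Apply this to the law of $(D_B,O_B^+)$ and the product of its marginals. Also, the definition of $\mathcal L_B$ gives $V^{-\ell}\mathbb E|\mathcal L_B|\le\varepsilon\log n\cdot\mathbb P(B\text{ bright})$. So if $\mathcal N_B\subseteq\mathcal W^B$ is determined by $O_B^+$ and $|\mathcal N_B|\le k|\mathcal L_B|$, then

$$\sum_B\mathbb P(D_B\in\mathcal N_B)\le2k\varepsilon\log n\sum_B\mathbb P(B\text{ bright})+o(n\Delta).\tag{6}$$

**Proof of Lemma A.2.** A bright unit either contains a rare token or satisfies $D_B\in\mathcal L_B$. Applying (6) with $k=1$ gives

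$$(1-2\varepsilon\log n)\sum_B\mathbb P(B\text{ bright})\le n\Delta\,\mathbb P^*(F^r_\tau=1)+o(n\Delta).\tag{7}$$

In particular, the sum is $O(n\Delta)$. Multiplying it by $\ell/n$ proves the first claim.

Fix $t\in B$ and condition on $O_B$ and on $h$ outside $B$. Then $\delta_t$ is a function of $w_B$. If $B$ does not survive, $w_B$ is uniform. If it survives, each value outside $\mathcal L_B$ has probability at most $V^{-\ell}/(\varepsilon\log n)$. Therefore

$$\mathbb P(\delta_t=1,\ B\text{ survives and is not bright})\le\frac{\mathbb P(\delta_t=1,\ B\text{ does not survive})}{(1-\varepsilon)\log n}.$$

Summing over $t$, the counts averaged over $(D,h)$ satisfy

$$\mathrm{ETP}\le\varepsilon\ell\sum_B\mathbb P(B\text{ bright})+o(1)\,\mathrm{EFP}.$$

Validity gives $\mathrm{EFP}=O(\mathrm{ETP})$ uniformly in $(P,h)$, and hence on average. The second claim now follows from (7). ∎

**Proof of Lemma A.3.** If $N_t\neq0$ and $N_{t+1}=\dots=N_{t+m-1}=0$, then $d=D_t$ shows that $F_t^0=1$. Hence $\mathbb P^*(F_\tau^0=0)\le m\Delta\to0$.

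Next, fix $\zeta$ and all coordinates of $D$ except $D_t$, and regard $\sigma_t$ as a map from $\mathcal W$ to $\mathcal W$. Let $A=\{d:\sigma_t(d)\ne d\}$. Since $D_t$ is uniform,

$$\mathbb P(D_t\in\sigma_t(A))\le\mathbb E|A|/V=\mathbb P(N_t\ne0)=\Delta.$$

If $N_t=\dots=N_{t+m-1}=0$, then $F_t^0=1$ means exactly that $D_t\in\sigma_t(A)$. So $\mathbb P(F_t^0=1)\le(m+1)\Delta$. ∎

**Proof of Lemma A.4.** If $b=\beta$, it suffices to treat $F=F^r$. If $F=F^0$ and $\gamma<\beta$, set $F$ to zero on the last $m-1$ positions of each unit of $r$. This changes the probability in question by at most $m/\ell\to0$.

In every case, for $t$ in a unit $B$ of $r$, we can now write

$$F_t=\phi_t(O_B^+,\ X_B,\ D_{B\cap[1,t)}).$$

Let $K=\lceil n^b\log n\rceil$. For $x\in\mathcal W^B$, let $J(x)$ consist of the first $K$ positions $t\in B$ with $\phi_t(O_B^+,x,x_{B\cap[1,t)})=1$, or all of them if there are fewer. With $\mathbf e_t$ the $t$-th coordinate vector, define

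$$\mathcal N_B=\{x-v\mathbf e_t:\ x\in\mathcal L_B,\ t\in J(x),\ v\ne0,\ a_{\mathbf P^0}(v)\le a_0\}.$$

Each admissible $v$ has probability at least $\Delta n^{-a_0}$, so there are at most $n^{a_0}$ of them. Thus $|\mathcal N_B|\le Kn^{a_0}|\mathcal L_B|$.

Suppose that $B$ is bright and that $t\in B$ has $N_t\ne0$, $a_t\le a_0$ and $F_t=1$. There are three cases.

1. *The unit contains another rare token.* The expected number of such $t$ is at most $n\ell\Delta^2=o(n\Delta)$.
2. *Token $t$ is the only rare token, and $F$ is raised more than $K$ times in $B$.* Each unit contributes at most one such $t$. By Markov's inequality and Lemmas A.2 and A.3, the expected number is at most $\sum_s\mathbb EF_s/K=O(n\Delta/\log n)$.
3. *Token $t$ is the only rare token, and $F$ is raised at most $K$ times in $B$.* Within $B$, the strings $X$ and $D$ agree before $t$. The indicators defining $J(X_B)$ therefore equal the true flags up to and including $t$. Hence $t\in J(X_B)$ and $D_B=X_B-N_t\mathbf e_t\in\mathcal N_B$. By (6) and (7), the expected number of such $t$ is at most
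$$O(Kn^{a_0-p}\log n)\,n\Delta+o(n\Delta)=o(n\Delta).$$

Dividing the total by $n\Delta$ proves the lemma. ∎

### A.2 Proof of Theorem 4.2: Every spectrum is attained

The lookahead is at most $L\le n^\gamma$. All estimates below are uniform in $(P,h)$.

**The winning clock.** Call a zone *active* if its winning label is not $\varnothing$. For an active zone, draw the pair $(a,b)$ used by the window rule from its conditional law given the label. Let $a'$ be the actual rarity of the rare token, and let $G$ be the variable in (1).

Every dominant probability equals $1-\Delta$. So, given all earlier zones, a zone is active with probability

$$\rho=L\Delta(1-\Delta)^{L-1}=(1+o(1))L\Delta.$$

Given also that it is active, $(a,b)\sim\nu$, the variable $G$ is an independent exponential, and $\mathbb E|a'-a|\le\eta_n$ by (3). In particular, the activity indicators together with their marks $(a,b,G)$ are i.i.d. across zones.

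All tokens of an active zone before its window $I$ are dominant. The label therefore determines the rare token and its prefix, and so has probability at most $\Delta n^{-a'}$. By (1) and the choice of $L$, there is a constant $c>0$ with

$$\xi_{I,X_I}\le\Delta n^{-a'}G,\qquad|I|=m(b)\ge cn^b/\log n.\tag{8}$$

**False discoveries.** For fixed $h$, a union bound over dyadic intervals gives $\mathbb P(\mathsf p_B(h)\le u)\le u$. These p-values are independent over disjoint $B$.

Put $\lambda=1/\log n$, and let $C_k$ count the units with $\mathsf p_B(h)\le\lambda k\ell/n$. Then $\mathbb Ee^{C_k}\le e^{(e-1)\lambda k}$, and Jensen's inequality gives

$$\mathbb E\max_{k\ge0}(C_k-2\lambda k)\le\log\sum_{k\ge0}e^{-(3-e)\lambda k}=O(\log\log n).$$

If Step 5 rejects $R$ units, at most $C_R$ of them are false. Hence

$$\mathrm{mFDR}\le2\lambda+O(\log\log n)/\mathbb ER.\tag{9}$$

**True discoveries.** We may assume that the claimed power is positive. Fix a small $\eta>0$ such that $\nu_\eta:=\nu\{b\le\beta,\ a+b>p+3\eta\}>0$. Call an active zone *good* if

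$$b\le\beta,\qquad a+b>p+3\eta,\qquad G\le\log n,\qquad|a'-a|\le\eta.$$

The number of zones meeting the first three conditions is binomial with mean $(\nu_\eta+o(1))n\Delta$. The expected number of active zones failing the fourth is at most $n\Delta\eta_n/\eta$. So there are $(\nu_\eta+o_{\mathbb P}(1))n\Delta$ good zones.

The window of a good zone lies inside one unit, because $m(b)\le\ell$. The expected number of pairs of rare tokens sharing a unit is at most $n\ell\Delta^2=o(n\Delta)$. Thus $(\nu_\eta+o_{\mathbb P}(1))n\Delta$ distinct units contain a good window. Survival is independent and $n\varepsilon\Delta\to\infty$, so $k=(\nu_\eta+o_{\mathbb P}(1))n\varepsilon\Delta$ of them survive. By (8), each of these has

$$\mathsf p_B(w)\le O(\log^3n)\,\ell\Delta\,n^{-p-2\eta}.$$

With probability tending to one, this is below $\lambda k\ell/n$, and Step 5 rejects all $k$ units. Then (9) shows that the rule is valid, and $\mathrm{ETP}\ge(\nu_\eta-o(1))n\varepsilon\ell\Delta$. Let $\eta\downarrow0$.

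**Detection.** Put $\kappa=1/\log n$. Using the standard calibrator $\kappa u^{\kappa-1}$ [18], define

$$E(w)=\prod_{\text{zones }Z}\big(1-\rho+\rho\kappa\,\mathsf p_Z(w)^{\kappa-1}\big).$$

The calibrator is a decreasing density on $(0,1]$, so $\mathbb EE(h)\le1$ for every $h$.

Now take $w=X$. Every factor is at least $1-\rho$, so inactive zones contribute at least $-O(n\Delta)$ to $\log E(X)$. For an active zone, (8) gives $\mathsf p_Z\le O(\log^2n)\,\rho\,n^{-a'-b}G$. Since $\kappa\log(1/\rho)=O(1)$, its contribution is at least

$$(1-\kappa)\{(a'+b)\log n-\log G\}-O(\log\log n).$$

There are $(1+o_{\mathbb P}(1))n\Delta$ active zones, and the sum of their errors $|a'-a|$ has mean $o(n\Delta)$. The law of large numbers gives

$$\log E(X)\ge\Big(\int(a+b)\,d\nu-o_{\mathbb P}(1)\Big)n\Delta\log n.$$

Reject when $\log E\ge(\int(a+b)\,d\nu-\eta)\,n\Delta\log n$. The power tends to one. Markov's inequality bounds the Type I error, and letting $\eta\downarrow0$ finishes the proof. ∎

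### A.3 Proof of Corollary 4.1: Optimal trade-offs

Identify a spectrum with the law of $b$.

(a) Take $b=\min\{\beta,\gamma\}$ in Theorem 4.2. Above the boundary, the set in (2) has no mass.

(b) The $k$ disjoint intervals have total mass at most one, which gives the upper bound. For the lower bound, repeatedly pick the remaining interval with the smallest right endpoint, and discard all intervals containing that endpoint. The picked intervals are disjoint, so at most $k$ endpoints are chosen. Every interval contains a chosen endpoint, which by assumption is not its left endpoint. Apply Theorem 4.2 to the uniform law on the chosen endpoints.

(c) We have $\int b\,d\nu\le q-(q-\beta)\nu\{b\le\beta\}$, so (2) gives the inequality. Laws supported on $\{\beta,q\}$ attain equality. ∎

### A.4 Proof of Theorem 4.3: Exact cost of token-level localization

**Converse.** Let the NTP distributions $M_t$ be i.i.d. uniform on $\Pi$, and let $h$ be uniform. By unbiasedness, the pairs $(M_t,X_t)$ are i.i.d., and $X$ is uniform.

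Let $\Gamma_t$ be the set of values of $w_t$ for which the rule selects $t$, given the key and the rest of $w$. Both $h_t$ and the survival of $t$ are independent of $(X_t,\Gamma_t)$. With $\tau$ an independent uniform position, it follows that

$$\mathbb E|\Gamma_\tau|\le fV+o(1),\qquad\mathbb P(X_\tau\in\Gamma_\tau)\ge g-o(1).$$

Lemma A.1, with singleton intervals and $T$ the surviving set, gives $\sum_tI(M_t;\Gamma_t)=o(n)$.

Since $\zeta$ is independent of $M$,

$$I(X;\zeta)+I(M;\zeta\mid X)=I(X;\zeta\mid M)\le nH(\mathbf P^0).$$

Each $\Gamma_t$ is a function of $(X,\zeta)$ and independent randomness. Hence

$$I(M;\zeta\mid X)=\sum_tH(M_t\mid X_t)-H(M\mid X,\zeta)\ge\sum_tI(M_t;\Gamma_t\mid X_t).$$

The law of $(M_t,X_t)$ does not depend on $t$, and mutual information is convex in the channel. Therefore $I(M_\tau;\Gamma_\tau)\to0$ and

$$I(X;\zeta)/n\le H(\mathbf P^0)-I(M_\tau;\Gamma_\tau\mid X_\tau).$$

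The alphabets are finite and fixed, so the law of $(M_\tau,X_\tau,\Gamma_\tau)$ has a limit point, and it lies in $\mathcal C(f,g)$. Continuity and (5) give the upper bound.

**Achievability.** Take a minimizer in the compact set $\mathcal C(f,g)$ and average it over permutations of $\mathcal W$. This preserves the constraints and, by the same convexity, optimality. Let $K(y\mid\Gamma,M)$ be the resulting conditional law of $Y$.

The key consists of i.i.d. copies $\Gamma_t$ of $\Gamma$ and independent exponential clocks $\xi_x$ for $x\in\mathcal W^n$. Generate $X$ by the race (1) with weights

$$Q(x)=\prod_tK\big(x_t\mid\Gamma_t,P(\cdot\mid x_{<t})\big).$$

Since $\Gamma$ is independent of $M$, we have $\mathbb EQ(x)=P(x)$, so the watermark is unbiased.

Write $\mathbf P_t=P(\cdot\mid X_{<t})$. Given $(\Gamma_{<t},X_{<t})$, the triple $(\mathbf P_t,X_t,\Gamma_t)$ has the law of $(M,Y,\Gamma)$ conditioned on $M=\mathbf P_t$. Permutations act transitively on $\Pi$. Any permutation-invariant function of this triple is therefore i.i.d. over $t$, with the same law as for $(M,Y,\Gamma)$. Symmetry also gives $\mathbb P(y\in\Gamma)=\mathbb E|\Gamma|/V$ for each $y$. So the rule $\delta_t=\mathbf 1\{w_t\in\Gamma_t\}$ attains $(f,g)$.

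With $\kappa=1/n$, let

$$E(x)=\kappa\min\{1,\xi_x\}^{\kappa-1}\prod_t\frac{\mathbb P(\Gamma=\Gamma_t\mid Y=x_t)}{\mathbb P(\Gamma=\Gamma_t)}.$$

Then $\mathbb EE(x)\le1$ for each fixed $x$. By (1), $\xi_X=Q(X)G$. The law of large numbers gives

$$n^{-1}\log E(X)\ge H(Y\mid\Gamma,M)+I(\Gamma;Y)-o_{\mathbb P}(1).$$

Because $I(\Gamma;M)=0$, the constant on the right equals $H(\mathbf P^0)-I(M;\Gamma\mid Y)$. Thresholding $E$ attains this rate.

**Positivity.** Suppose that $I(M;\Gamma\mid Y)=0$. For each set $A$, the sum $\sum_yM_y\,\mathbb P(\Gamma=A\mid Y=y)$ then equals $\mathbb P(\Gamma=A)$ for every $M\in\Pi$. If $\mathbf P^0$ is not uniform, place two unequal entries at any two tokens and swap them. This shows that $\mathbb P(\Gamma=A\mid Y=y)$ does not depend on $y$. So $\Gamma$ is independent of the uniform token $Y$, and $g\le\mathbb P(Y\in\Gamma)=\mathbb E|\Gamma|/V\le f$. ∎
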